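# A Three-Halves Law, up to Logarithms, for Exact-Model Lookahead with Gaussian Noise in Successor Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how much $h$ steps of lookahead can compensate for random errors in a policy library. Alegre et al. (2023) showed that under $h$-GPI the effect of value errors decays as $\gamma^h$, and tested this by adding Gaussian noise to successor features. We study finite MDPs in which the library policies are optimal for their source tasks, their successor features carry independent Gaussian noise of known variance $\sigma^2$, and the model is exact within $h$ steps of the agent. Let $H=1/(1-\gamma)\ge2$ and $\bar h=\min\{h,H\}$, and let $N\ge(H+h)^2$ be a sufficiently large bound on the number of state–action pairs. We prove that the worst-case regret of $h$-GPI on a source task has order $\sigma\gamma^hH\sqrt{\log N}$, and that the best planner improves on it by a factor $\bar h^{3/2}$, up to logarithms. For deterministic MDPs the minimax regret has order exactly $\sigma\gamma^hH\bar h^{-3/2}\sqrt{\log N}$ and is attained in polynomial time. For stochastic MDPs an exponential-time planner attains this rate with $\log N$ in place of $\sqrt{\log N}$. When $N$ is polynomial in $\bar h$, the larger logarithm is necessary up to a factor $\sqrt{\log\log N}$.

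## 1 Introduction

Successor features (SFs) and generalized policy improvement (GPI) let an agent reuse a library of solved tasks (Barreto et al., 2017). Alegre et al. (2023) combined them with a model: their method, $h$-GPI, plans for $h$ steps and evaluates the resulting states with the library. With an exact model, a value error $\epsilon$ contributes $2\gamma^h\epsilon/(1-\gamma)$ to their bound on the optimality gap. They illustrate this robustness by perturbing the SFs of every state and action with Gaussian noise.

We ask how far that term can be improved under such noise. Executing a whole plan before replanning is known to gain a factor of order $\bar h=\min\{h,1/(1-\gamma)\}$, even against adversarial errors (cf. Scherrer and Lesner, 2012; Efroni et al., 2020). Independent errors suggest a further factor $\sqrt{\bar h}$, because every state along a plan carries a separate estimate of the plan's value. The obstacle is that there are exponentially many plans, so the plan with the best average may simply be the one that collects the most noise.

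We show that the further factor can be gained in every MDP, up to logarithms, and that no more is possible in the worst case. The table assumes an exact local model and independent Gaussian noise on the SFs of optimal source policies. It lists worst-case regret in units of $\sigma\gamma^h/(1-\gamma)$, omitting constants. Here $L=\ln N$, and the conditions on $N$ and $\gamma$ are in Section 2.

| Planner and MDP class | Upper bound | Lower bound |
|---|---|---|
| $h$-GPI | $\sqrt L$ (Alegre et al.) | $\sqrt L$ |
| Committing to each plan | $\sqrt L/\bar h$ (known argument) | |
| Best planner, deterministic MDPs | $\sqrt L/\bar h^{3/2}$ | $\sqrt L/\bar h^{3/2}$ |
| Best planner, all MDPs | $L/\bar h^{3/2}$ | $\sqrt{L(1+\ln\bar h/\ln L)}\,/\bar h^{3/2}$ |

For example, take $h=H=1/(1-\gamma)$ and ignore logarithms. Then $h$-GPI can lose $\sigma H$, committing guarantees a loss of order $\sigma$, and the minimax loss is $\sigma/\sqrt H$. The agent's total regret is then smaller than the error in a single table entry.

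The last row is the main contribution. Its upper bound prunes the set of all policies in stages, using different depths for different stages. Its lower bound uses random transitions to distribute the identity of the best action through a secret-sharing scheme.

## 2 Background

### 2.1 Reinforcement learning

We consider finite MDPs with real rewards, state-dependent action sets, at most $N$ state–action pairs, and discount $\gamma\in[1/2,1)$. The optimal value functions are $v^*$ and $q^*$, and $\mathcal T^*$ is the Bellman optimality operator. The *gap* of a pair is $g(x,a)=v^*(x)-q^*(x,a)\ge0$. Any behavior with value $v$ satisfies

$$v^*(s)-v(s)=\mathbb E\sum_{t\ge0}\gamma^t g(S_t,A_t).\tag{1}$$

The *distance* from $s$ to $x$ is the least number of positive-probability transitions leading from $s$ to $x$. For an integer $h\ge1$ and a noise level $\sigma>0$, put

$$H=\frac1{1-\gamma},\qquad \bar h=\min\{h,H\},\qquad L=\ln N,\qquad U=\sigma\gamma^hH.$$

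**Throughout, $N\ge(H+h)^2$ and $N$ exceeds an absolute constant.** The symbols $c,C$ and $\asymp$ involve only positive absolute constants. We often use $\gamma^H\ge1/4$.

### 2.2 Successor features and $h$-GPI

A task $\mathbf w$ has reward $\boldsymbol\phi\cdot\mathbf w$, where $\|\boldsymbol\phi(s,a)\|\le\phi_{\max}$. The SFs $\boldsymbol\psi^\pi$ of a policy are its expected discounted features, so $q^\pi_{\mathbf w}=\boldsymbol\psi^\pi\cdot\mathbf w$. The library consists of policies $\pi_i^*$ that are optimal for unit vectors $\mathbf w_i$. It is stored as tables $\hat{\boldsymbol\psi}_i\approx\boldsymbol\psi^{\pi_i^*}$.

The $h$-GPI policy is greedy with respect to $(\mathcal T^*)^h\max_i\hat{\boldsymbol\psi}_i\cdot\mathbf w$. For an exact model and value errors at most $\epsilon$, Theorem 2 of Alegre et al. (2023) bounds its optimality gap by

$$2H\phi_{\max}\min_i\|\mathbf w-\mathbf w_i\|+2H\gamma^h\epsilon.\tag{2}$$

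### 2.3 Noisy tables

Each entry of each $\hat{\boldsymbol\psi}_i$ has an independent $\mathcal N(0,\sigma^2)$ error. The errors are drawn once, so rereading an entry does not help. On a source task the agent therefore holds

$$y=\hat{\boldsymbol\psi}_i\cdot\mathbf w_i=q^*+\sigma\xi,$$

where $\xi$ is a standard Gaussian vector indexed by state–action pairs. As in Algorithm 1 of Alegre et al., the agent receives the tables and has no separate access to the library policies.

## 3 Minimax regret of lookahead

We compare $h$-GPI with all methods that inspect the same part of the model.

> **Definition 1.** A *depth-$h$ planner* knows $N,\gamma,\sigma$ and the noisy tables. At each state it visits, it is shown the exact transitions and reward features of all states within distance $h-1$. It may use memory, randomization and unlimited computation.

To isolate the second term of (2), take a one-policy library and $\mathbf w=\mathbf w_1$. The *regret* of a planner $\mathcal P$ is $\max_s\mathbb E[v^*(s)-v^{\mathcal P}(s)]$, where the expectation includes the noise. Let $\mathcal R$ be the minimax regret of depth-$h$ planners over MDPs with at most $N$ pairs. Let $\mathcal R_{\rm det}$ be the same quantity for deterministic MDPs. All proofs are in Appendix A.

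**Proposition 1.** *The worst-case regret of $h$-GPI is $\asymp U\sqrt L$, both over all MDPs and over deterministic MDPs.*

Thus the noise term in (2) is tight for $h$-GPI, and improving it requires a different planner.

**Theorem 1 (deterministic MDPs).** *We have*
$$\mathcal R_{\rm det}\asymp\frac{U\sqrt L}{\bar h^{3/2}}.$$
*The upper bound is attained by a polynomial-time planner.*

**Theorem 2 (stochastic MDPs, upper bound).** *There is a depth-$h$ planner, using time exponential in $N$, which shows that*
$$\mathcal R\le\frac{CU\min\{L,\sqrt{L\bar h}\}}{\bar h^{3/2}}.$$

**Theorem 3 (stochastic MDPs, lower bound).** *We have*
$$\mathcal R\ge\frac{cU}{\bar h^{3/2}}\sqrt{L\Big(1+\frac{\ln\bar h}{\ln L}\Big)}.$$
*In particular, if $N\le\bar h^A$, then $\mathcal R\ge cUL\,\bar h^{-3/2}/\sqrt{A\ln L}$.*

> Theorems 2 and 3 always agree within a factor $O(\sqrt{\log N})$. When $N$ is polynomial in $\bar h$, they agree within $O(\sqrt{\log\log N})$, and stochastic MDPs are harder than deterministic ones by an unbounded factor.

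The upper bounds carry over to zero-shot transfer.

**Corollary 1.** *For any library as in Sections 2.2–2.3 and any task $\mathbf w$, a depth-$h$ planner $\mathcal P$ achieves, at every state $s$,*
$$\mathbb E\big[v^*_{\mathbf w}(s)-v^{\mathcal P}_{\mathbf w}(s)\big]\le2H\phi_{\max}\min_i\|\mathbf w-\mathbf w_i\|+\frac{CUL}{\bar h^{3/2}}.$$
*In deterministic MDPs, $L$ can be replaced by $\sqrt L$.*

The lower bounds hold at $\mathbf w=\mathbf w_1$, so they limit the noise term in every guarantee of this form.

### 3.1 The planners

Fix the current state $s$, called the *root*. *Layer $k$* consists of the pairs whose state is at distance exactly $k$ from $s$. Different layers are disjoint, so they carry independent noise. Let $\tau_k\in[k,\infty]$ be the first time the trajectory reaches layer $k$. Distance increases by at most one per step, so $\tau_k\le\tau_{k+1}$.

A *plan* $\pi$ specifies actions up to and including time $\tau_h$. For $k\le h$, a pair $e$ and a table $u$, define

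$$\mu_k^\pi(e)=\mathbb E_\pi\big[\gamma^{\tau_k}\mathbf 1\{\tau_k<\infty,\ (S_{\tau_k},A_{\tau_k})=e\}\big],\qquad J_k(\pi;u)=\mathbb E_\pi\sum_{t<\tau_k}\gamma^tR_t+\langle\mu_k^\pi,u\rangle.$$

A depth-$h$ planner can compute both quantities. We abbreviate $J_k(\pi)=J_k(\pi;q^*)$.

Put $k_0=\lceil h-\bar h/2\rceil$ and call layers $k_0,\dots,h$ the *outer layers*. There are $\lfloor\bar h/2\rfloor+1$ of them, and on each one

$$\|\mu_k^\pi\|_1\le\gamma^k\le\kappa:=2\gamma^h.\tag{3}$$

Both planners follow three steps:

1. Build a shortlist of $N^{O(1)}$ plans.
2. Choose the plan with the largest average of $J_k(\pi;y)$ over outer layers whose noise was not used in step 1.
3. Execute that plan for $k_0+1$ steps, then replan.

**Deterministic setting.** The shortlist contains a best path for each pair of layer $h$ and each arrival time, together with a best path that never reaches layer $h$. It does not depend on $y$.

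**Stochastic setting.** A plan now ends in a distribution, so the shortlist is built from the data. We begin with exponentially many policies and work inward through $O(L)$ windows of layers. At stage $j$, policies are grouped by the $2^j$ largest entries of $\mu_k^\pi$, and a few representatives are kept from each group. This leaves $N^{O(2^j)}$ policies. Policies in the same group are close in Euclidean norm, so comparing them involves little noise. An averaging argument shows that the errors of all stages sum to only $O(\sigma\kappa\sqrt{L/\ell})$, where $\ell$ is the window length.

## 4 Hard environments

Three environments give the lower bounds. We describe their mechanisms here and define them fully in the appendix.

**Waiting (Proposition 1).** The agent can pay to stay in place. Doing so moves a favorable error onto its planning horizon. The same comparison recurs at every step, so $h$-GPI waits forever.

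**Parallel corridors (Theorem 1).** One of $K$ corridors ends in a reward $\theta$ just beyond the visible model. The noisy tables cannot reliably identify it while $\bar h\theta^2\le c\sigma^2\ln K$.

**Secret sharing (Theorem 3).** One can hide the reward for longer by repeatedly splitting each corridor into many, but the number of states grows too quickly. Random transitions slow this growth. We name corridors by quadratic polynomials. At the end of a corridor, the environment evaluates its polynomial at one of a few random points and retains only that point and value. A wrong polynomial rarely gives the right value, and one value reveals nothing about the constant term. This permits about $L/\ln L$ rounds of hiding within $N$ pairs.

## 5 Discussion and related work

**Lookahead with bounded errors.** Bounds of order $\gamma^h\epsilon/(1-\gamma)$ follow from the classical analysis of greedy policies (Bertsekas and Tsitsiklis, 1996). Scherrer and Lesner (2012) showed that non-stationary policies of period $h$ replace a factor $1/(1-\gamma)$ by $1/(1-\gamma^h)$. Related gains from lookahead appear in Lowrey et al. (2019), Efroni et al. (2020) and Sikchi et al. (2022). Our Lemma 1(b) is this known argument. Hansson and Wahlberg (2026) prove sharpness of a rollout bound using adversarial errors. These bounds depend on the size of the errors and do not use independence. To our knowledge, the best guarantee they yield here is $O(U\sqrt L/\bar h)$. Theorem 1 improves it by a factor $\sqrt{\bar h}$, and Theorem 2 by $\sqrt{\bar h/L}$ when $\bar h\ge L$.

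**Lookahead with random errors.** Bulitko et al. (2003) showed that deeper single-agent search can produce worse decisions. Hallak et al. (2021) analyze Gaussian errors at the leaves of a deterministic search tree and correct the resulting maximization bias. Estimates from several depths are combined by Buckman et al. (2018), Bhardwaj et al. (2021) and Filos et al. (2022). Separating selection from evaluation is the idea of the double estimator (van Hasselt, 2010). We know of no earlier minimax rate for the setting of Definition 1.

**Hidden paths.** The closest statistical work is that of Arias-Castro et al. (2008), who detect a path of elevated means in Gaussian noise. Their minimax threshold is constant on binary trees and decays only logarithmically with depth on the planar lattice. In our problem the signal also satisfies a known Bellman equation, which makes polynomial decay possible.

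**Techniques.** Lemma 2 is a form of Stechkin's inequality (see DeVore, 1998). Lemma 3 adapts the sleeping-experts update of Freund et al. (1997) and Blum and Mansour (2007). The stochastic lower bound uses Shamir's (1979) secret sharing, which Mossel and Peres (2003) applied to broadcasting on trees.

## 6 Conclusions

With an exact local model and independent Gaussian errors in the SFs, the noise term in the $h$-GPI bound can be reduced by a factor $\bar h^{3/2}$ and no further, up to logarithms. A factor $\bar h$ comes from committing to plans. The remaining $\sqrt{\bar h}$ comes from reading the library at many depths.

**Limitations and future work.** The stochastic planner is not efficient, and we have not optimized constants or run experiments. The logarithmic gap between Theorems 2 and 3 remains open. We do not treat model errors or correlated noise. Corollary 1 uses only the nearest source task, so it improves (2) without retaining the guarantee of matching every library policy.

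# Appendix

## A Proofs of theoretical results

We use standard Gaussian tail and maximal inequalities, including $\mathbb E\|\xi\|_\infty^2\le CL$.

### A.1 From plans to regret

**Lemma 1.**

*(a) For every plan, $J_k(\pi)$ is nonincreasing in $k$ and at most $v^*(s)$. Equality holds for an optimal policy.*

*(b) Suppose every root $s$ has a plan $\pi_s$ with $J_{k_0}(\pi_s)\ge v^*(s)-\varepsilon$. Executing these plans for $k_0+1$ steps at a time loses at most $4\varepsilon H/\bar h$.*

*Proof.* Telescoping the Bellman equation gives
$$J_k(\pi)=v^*(s)-\mathbb E_\pi\sum_{t\le\tau_k}\gamma^tg(S_t,A_t),$$
which proves (a). Since $\tau_{k_0}\ge k_0$, each execution accumulates expected discounted gap at most $\varepsilon$. By (1), the total loss is at most $\varepsilon/(1-\gamma^{k_0+1})$. Finally, $1-\gamma^{k_0+1}\ge1-e^{-h/(2H)}\ge\bar h/(4H)$. ∎

We apply (b) conditionally on the noise and on the planner's random seeds, with one seed fixed per root. It therefore suffices to bound the expectation of the largest loss over all roots.

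For example, a plan maximizing $J_h(\cdot\,;y)$ has $\varepsilon\le2\gamma^h\sigma\|\xi\|_\infty$. This gives the baseline

$$\mathcal R\le CU\sqrt L/\bar h.\tag{4}$$

### A.2 Proof of Proposition 1

By contraction, $\|(\mathcal T^*)^hy-q^*\|_\infty\le\gamma^h\sigma\|\xi\|_\infty$. Every greedy action has gap at most twice this quantity, so (1) gives the upper bound.

For the lower bound, take a chain $x_0,\dots,x_h$ with zero-reward forward actions. The state $x_h$ has a single zero-reward self-loop. The state $x_{h-1}$ has $K=\lfloor N/2\rfloor$ copies of its forward action. Give $x_0$ an additional self-loop, *wait*, with reward $-\delta$, where $\delta=\gamma^h\sigma\sqrt{\ln K}$.

At $x_0$, a forward action has score $\gamma^hy(x_h)$. Waiting has score at least $-\delta+\gamma^hY$, where $Y$ is the largest table entry among the $K$ copies. For large $K$, with probability at least $1/4$ we have both $y(x_h)\le0$ and $Y>\sigma\sqrt{\ln K}$. On that event $h$-GPI waits forever and loses $\delta H$. ∎

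### A.3 The upper bound in Theorem 1

For each pair $e$ of layer $h$ and each $t\le N$, consider the paths that first reach layer $h$ at time $t$ and at $e$. Shortlist one with the largest discounted reward before time $t$, if any exists. Also shortlist a best path that never reaches layer $h$, if any exists. These at most $N^2+1$ plans can be computed in polynomial time by dynamic programming and one linear program.

A deterministic stationary optimal policy either never reaches layer $h$ or reaches it without repeating a state. Hence some shortlisted plan has $J_h=v^*(s)$. By Lemma 1(a), it has $J_k=v^*(s)$ for all $k\le h$.

Select the plan with the largest average of $J_k(\pi;y)$ over the outer layers. By (3), the error of each average is a centered Gaussian with variance at most $2\sigma^2\kappa^2/\bar h$. Let $Z$ be the largest absolute error over all roots and shortlisted plans. Then $\mathbb EZ\le C\sigma\kappa\sqrt{L/\bar h}$.

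The selected plan has true average at least $v^*(s)-2Z$. By monotonicity, its $J_{k_0}$ is at least as large. Lemma 1(b) completes the proof. ∎

### A.4 Proof of Theorem 2

For a nonnegative vector $\mu$, let $e_j(\mu)$ be its Euclidean norm after its $2^j$ largest entries are deleted. The first lemma bounds these tails jointly over all scales.

**Lemma 2.** $\sum_{j\ge0}2^{j/2}e_j(\mu)\le7\|\mu\|_1$.

*Proof.* Sort the entries as $a_1\ge a_2\ge\cdots$, padding with zeros. The entries indexed by $(2^i,2^{i+1}]$ have norm at most $2^{i/2}a_{2^i}$. The sum is therefore at most
$$\sum_j2^{j/2}\sum_{i\ge j}2^{i/2}a_{2^i}\le\frac{\sum_i2^ia_{2^i}}{1-2^{-1/2}}\le\frac{2\|\mu\|_1}{1-2^{-1/2}}\le7\|\mu\|_1.\qquad∎$$

The next lemma performs one pruning stage. Its clusters may differ from layer to layer, yet its error benefits from all the layers.

**Lemma 3.** *Fix a finite set $\mathcal F$ of plans, a set $I$ of $\ell$ layers, $\eta,D>0$ and $\beta\in(0,1)$. For each $k\in I$, fix at most $M$ disjoint subsets of $\mathcal F$, called $k$-clusters. Let $T=\lceil\ell D^2/(\sigma\eta)^2\rceil$. There is a randomized procedure that reads $y$ only on $I$ and always returns $\mathcal F'\subseteq\mathcal F$ with*
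$$|\mathcal F'|\le(N+2)T\ell M.$$
*Suppose further that any two plans in the same $k$-cluster satisfy*
$$\|\mu_k^\pi-\mu_k^{\pi'}\|_2\le\eta,\qquad|J_k(\pi)-J_k(\pi')|\le D,$$
*and fix $\pi^\circ\in\mathcal F$ that belongs to a $k$-cluster for at least $\ell/2$ layers. Then with probability at least $1-2\beta$, some $k\in I$ and $\pi'\in\mathcal F'$ satisfy*
$$J_k(\pi')\ge J_k(\pi^\circ)-7\sigma\eta\sqrt{\ln(|\mathcal F|/\beta)/\ell}.$$

*Proof.* **Splitting the data.** Draw independent standard Gaussian vectors $\zeta^1,\dots,\zeta^T$ on the layers in $I$, with average $\bar\zeta$. On those layers put
$$y^t=y+\sigma\sqrt T(\zeta^t-\bar\zeta).$$
In each coordinate, the covariance of $y^t$ and $y^{t'}$ is $\sigma^2+\sigma^2T(\mathbf 1\{t=t'\}-1/T)$. Thus the $y^t$ are independent, each with law $\mathcal N(q^*,T\sigma^2\,\mathrm{Id})$.

**Weights.** Put $\Lambda=\ln(|\mathcal F|/\beta)$, $V=T\sigma^2\ell\eta^2$ and $\lambda=\sqrt{\Lambda/(VT)}$. Start with $W_1\equiv1$ on $\mathcal F$, and let $\rho_t$ be the distribution proportional to $W_t$. Write $\mathcal C_k(\pi)$ for the $k$-cluster of $\pi$. Summing over the layers where that cluster exists, define
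$$A_t(\pi;u)=\sum_k\Big[J_k(\pi;u)-\mathbb E_{\pi'\sim\rho_t(\cdot\mid\mathcal C_k(\pi))}J_k(\pi';u)\Big].$$
Update $W_{t+1}(\pi)=W_t(\pi)\exp(\lambda A_t(\pi;y^t))$.

Decompose $A_t(\pi;y^t)=a_t(\pi)+z_t(\pi)$, where $a_t(\pi)=A_t(\pi;q^*)$. Three facts hold:

- $\sum_\pi\rho_t(\pi)a_t(\pi)=0$, since each cluster contributes zero.
- $|a_t(\pi)|\le\ell D\le\sqrt V$, by the choice of $T$.
- Given earlier rounds, $z_t(\pi)$ is a centered Gaussian with variance at most $V$, since the layers are disjoint.

By Hoeffding's lemma and the Gaussian moment generating function, the expected total weight grows by a factor at most $e^{\lambda^2V}$ per round. Hence $\mathbb EW_{T+1}(\pi^\circ)\le|\mathcal F|e^{\Lambda}$. Likewise, $\mathbb E\exp(-\lambda\sum_tz_t(\pi^\circ))\le e^{\Lambda/2}$. By Markov's inequality, with probability at least $1-2\beta$,
$$\lambda\sum_t(a_t+z_t)(\pi^\circ)\le2\Lambda\qquad\text{and}\qquad-\lambda\sum_tz_t(\pi^\circ)\le\tfrac32\Lambda.$$
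Adding these gives $\sum_ta_t(\pi^\circ)\le\frac72T\sigma\eta\sqrt{\Lambda\ell}$. The left side is a sum of at least $T\ell/2$ bracketed terms. So for some $t$ and $k$,

$$\mathbb E_{\pi'\sim\rho_t(\cdot\mid\mathcal C_k(\pi^\circ))}J_k(\pi')\ge J_k(\pi^\circ)-7\sigma\eta\sqrt{\Lambda/\ell}.\tag{5}$$

**Output.** For each $t\le T$, $k\in I$ and $k$-cluster $\mathcal C$, take the $\rho_t(\cdot\mid\mathcal C)$-mean of the known vectors $(J_k(\pi;0),\mu_k^\pi)\in\mathbb R^{N+1}$. By Carathéodory's theorem, it is a convex combination of the vectors of at most $N+2$ members of $\mathcal C$. Put these members in $\mathcal F'$. Since $J_k(\pi)$ is linear in that vector, one of them has $J_k$ at least the cluster mean. The claim follows from (5). ∎

**Proof of the theorem.** Let $m=\lceil\log_2N\rceil$. If $\bar h<8m$, then (4) suffices. Otherwise put $\ell=\lfloor\bar h/(4m)\rfloor\ge\bar h/(8m)$. Starting at layer $k_0$ and moving outward, form consecutive windows $I_0,\dots,I_{2m-1}$ of $\ell$ layers each. They all precede layer $h$. Fix a root $s$.

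**Step 1: profiles.** A *profile* consists of an offset $o\in\{1,\dots,m\}$ and positive integers $n_0,\dots,n_{m-1}$ with $\sum_jn_j\le29m$. There are at most $m2^{29m}\le N^C$ profiles. Set
$$\eta_j=\kappa\,2^{-j/2}n_j/m.$$
A plan *fits* the profile if, for each $j$, we have $e_j(\mu_k^\pi)\le\eta_j$ for at least half of the layers $k\in I_{o+j}$.

Every plan fits some profile. To see this, let $x_{i,j}$ be the average of $2^{j/2}e_j(\mu_k^\pi)/\kappa$ over $k\in I_i$. Lemma 2 and (3) give $\sum_jx_{i,j}\le7$ for each $i$. Therefore
$$\sum_{o=1}^m\sum_{j=0}^{m-1}x_{o+j,j}\le14m.$$
Choose $o$ whose inner sum is at most $14$, and take $n_j=\lfloor2mx_{o+j,j}\rfloor+1$. Markov's inequality shows that the plan fits this profile.

**Step 2: an initial filter.** Let $B=4\sqrt L$. Consider the deterministic stationary policies on the states within distance $h$; there are at most $2^N$. Let $\mathcal G$ contain those whose $J_h(\pi;y)$ is within $2\kappa\sigma B$ of the maximum.

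Let $X$ be the maximum of $|\xi|$ on layer $h$, or zero if that layer is empty. For every $\pi\in\mathcal G$ and $k\le h$,

$$v^*(s)\ge J_k(\pi)\ge J_h(\pi)\ge v^*(s)-2\kappa\sigma(B+X).\tag{6}$$

With probability at least $1-2N^{-7}$ we have $X\le B$. On that event $\mathcal G$ contains a fixed optimal policy $\pi^*$, and the values $J_k$ of its members differ by at most $D:=4\kappa\sigma B$.

**Step 3: pruning.** Do the following for every profile. Let $\mathcal F_m$ consist of the members of $\mathcal G$ that fit it. For $j=m-1,\dots,0$, obtain $\mathcal F_j$ from $\mathcal F_{j+1}$ by Lemma 3 on the window $I_{o+j}$, with $\eta=4\eta_j$ and $\beta=N^{-4}$. Empty sets stay empty.

The clusters are defined as follows. If $e_j(\mu_k^\pi)\le\eta_j$, label $\pi$ by the vector obtained by keeping the $2^j$ largest entries of $\mu_k^\pi$ and rounding them down to multiples of $\kappa N^{-2}$. Plans with equal labels form a $k$-cluster. The rounding error is at most $2^{j/2}\kappa N^{-2}\le\eta_j$, so clusters have diameter at most $4\eta_j$.

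There are at most $(N(N^2+1))^{2^j}\le N^{4\cdot2^j}$ labels. Also $T\le\ell B^2m^2N+1\le N^3$. Together with $|\mathcal F_m|\le2^N$, this gives

$$\ln|\mathcal F_j|\le C2^jL\qquad(0\le j\le m).\tag{7}$$

**Step 4: a good plan survives.** Fix a profile that $\pi^*$ fits. This choice does not depend on the noise. Condition on layer $h$, assume $X\le B$, and put $\pi_m=\pi^*$.

Suppose that $\mathcal F_{j+1}$ and a plan $\pi_{j+1}\in\mathcal F_{j+1}$ have been determined by earlier randomization and by layers beyond $I_{o+j}$. They are then independent of the noise on $I_{o+j}$. The plan $\pi_{j+1}$ fits the profile because $\mathcal F_{j+1}\subseteq\mathcal F_m$. So Lemma 3 applies conditionally. With probability at least $1-2N^{-4}$, it and (7) give $\pi_j\in\mathcal F_j$ and a layer $k\in I_{o+j}$ with
$$J_k(\pi_j)\ge J_k(\pi_{j+1})-C\sigma\eta_j\sqrt{2^jL/\ell}=J_k(\pi_{j+1})-C\sigma\kappa\frac{n_j}m\sqrt{L/\ell}.$$

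These layers decrease as $j$ decreases, so Lemma 1(a) lets us chain the inequalities. Since $\sum_jn_j\le29m$, we obtain $\pi_0\in\mathcal F_0$ with

$$J_k(\pi_0)\ge v^*(s)-C\sigma\kappa\sqrt{L/\ell}\qquad\text{for all }k\in I_0.\tag{8}$$

**Step 5: selection.** The shortlist is the union of the sets $\mathcal F_0$ over all profiles, together with one member of $\mathcal G$. It has at most $N^C$ members and is independent of the noise on $I_0$. Let $\pi_s$ maximize the average of $J_k(\cdot\,;y)$ over $I_0$ on this shortlist.

With probability at least $1-N^{-4}$, all these averages have error at most $C\sigma\kappa\sqrt{L/\ell}$. Then (8) and monotonicity give
$$v^*(s)-J_{k_0}(\pi_s)\le C\sigma\kappa\sqrt{L/\ell}\le C\sigma\kappa L/\sqrt{\bar h}.$$

The failure probability is at most $(2m+2)N^{-4}$ for one root, and hence at most $N^{-2}$ for all roots together. On failure, (6) still bounds the loss by $2\kappa\sigma(B+\|\xi\|_\infty)$. By Cauchy–Schwarz, failure contributes at most $C\kappa\sigma\sqrt L/N$ to the expected largest loss, which is negligible. Lemma 1(b) now gives regret at most $CUL/\bar h^{3/2}$. ∎

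**Proof of Corollary 1.** Run the planner on the nearest source task $\mathbf w_i$. For every behavior, the values under $\mathbf w$ and $\mathbf w_i$ differ by at most $H\phi_{\max}\|\mathbf w-\mathbf w_i\|$. Apply this once to the planner and once to an optimal policy for $\mathbf w$. ∎

### A.5 The lower bound in Theorem 1

A *gadget* is a layered MDP with a root at depth $0$ and the following properties. Actions at depth $k<h$ lead to depth $k+1$, and actions at depth $h$ exit. Only the rewards at depth $h$ depend on a random parameter $\omega$. The optimal value of the root does not depend on $\omega$.

**Lemma 4.** *Suppose a gadget has at most $\sqrt N/2$ pairs at each depth. Suppose every rule that chooses a root action from the gadget's noisy table has expected gap at least $\Delta$. Then $\mathcal R\ge\Delta H/(8\bar h)$. If the gadget is deterministic, the same bound holds for $\mathcal R_{\rm det}$.*

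*Proof.* Connect $G=\lceil H/(h+1)\rceil$ copies in series, with independent parameters, and end in an absorbing zero-reward state. This uses at most $(H+h+1)\sqrt N/2+1\le N$ pairs.

Within each copy, $q^*$ equals the gadget's own $q^*$ plus a known function of depth. When the planner reaches the root of a copy, it has not been shown that copy's depth-$h$ rewards. Everything it knows, apart from that copy's table, is independent of the copy's parameter and noise. Its expected gap there is thus at least $\Delta$.

Every root is reached before time $H$, so (1) gives average regret at least $G\Delta/4$. Finally, $G\ge\max\{1,H/(2h)\}\ge H/(2\bar h)$. Some fixed choice of parameters attains at least the average. ∎

Now take $K=\lfloor\sqrt N/2\rfloor$ disjoint paths from the root. A uniformly random path pays $\theta$ at depth $h$, and all other rewards vanish. Set $\theta^2=\sigma^2\ln K/(4\bar h)$. Then
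$$\|q^*\|_2^2=\theta^2\sum_{k=0}^h\gamma^{2(h-k)}\le2\bar h\theta^2.$$
Each hypothesis therefore has KL divergence at most $\frac14\ln K$ from pure noise. By Fano's inequality, any rule picks a wrong path with probability at least $1/2$ once $K\ge16$. Lemma 4 with $\Delta=\gamma^h\theta/2$ completes the proof. ∎

### A.6 Proof of Theorem 3

If $\bar h<L^{60}$, the claim follows from Theorem 1. Otherwise choose a prime $K\in[\bar h^{1/6}/2,\ \bar h^{1/6}]$ and put
$$n=\Big\lfloor\frac L{8\ln L}\Big\rfloor,\qquad b=4n,\qquad\alpha=K^{-1/4},\qquad\theta^2=\frac{\sigma^2n\ln K}{6\bar h}.$$
Since $b\le L$, $K\ge L^{10}/2$ and $\bar h\ge K^6$, for large $N$ we have

$$b<K,\qquad b^n\le N^{1/8},\qquad100b^2\alpha\le1,\qquad K^3\theta^2\le\alpha^2\sigma^2.\tag{9}$$

**Sections.** Give depth $k\in\{1,\dots,h-1\}$ the weight $\gamma^{2(h-k)}\le1$. The total weight is at most $\bar h$. Scan the depths in order, closing a section whenever its weight reaches $\bar h/n$. Merge any remainder into the last section, or use one section if none closes.

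This gives $n'\le n$ sections $[t_i,t_{i+1})$, with $t_0=1$ and $t_{n'}=h$. Each has weight at most $3\bar h/n$ and contains at least two depths. Put
$$\nu_i=2\theta(n'-i)/b\le\theta/2.$$

**The gadget.** For $0\le i\le n'$, each word $u\in\{1,\dots,b\}^i$ and each $x\in\mathbb F_K$, there is an *entry state* $(u,x)$ at depth $t_i$. The root has two actions, leading to $(\varnothing,0)$ and $(\varnothing,1)$.

For $i<n'$, the actions at $(u,x)$ are the polynomials $f$ over $\mathbb F_K$ of degree at most $2$ with $f(0)=x$. Each starts its own deterministic corridor, which ends at a state $(u,f)$ of depth $k=t_{i+1}-1$. That state has two actions:

- *Test* draws $z$ uniformly from $\{1,\dots,b\}\subset\mathbb F_K$ and moves to $(uz,f(z))$.
- *Quit* pays $\gamma^{h-k}\nu_i$ and joins a common reward-free path to the exit.

The parameter $\omega$ is generated recursively. Draw $x_\varnothing$ uniformly from $\{0,1\}$. Given $x_u$, draw $f_u$ uniformly subject to $f_u(0)=x_u$, and set $x_{uz}=f_u(z)$. At depth $h$, the single action of $(u,x)$ pays $\theta\,\mathbf 1\{x=x_u\}$. All unspecified rewards are zero.

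Since $K^3\le\bar h^{1/2}\le N^{1/4}$, each depth has at most $2b^nK^3+1\le3N^{3/8}\le\sqrt N/2$ pairs.

**Optimal values.** Divide values at depth $k$ by $\gamma^{h-k}$. We claim that for $|u|=i$, the state $(u,x)$ has normalized value $\theta$ if $x=x_u$, and $\nu_i$ otherwise. This holds at $i=n'$.

Assume it holds at $i+1$. Testing at $(u,f_u)$ is worth $\theta$. Any other $f$ agrees with $f_u$ at no more than two points, so testing at $(u,f)$ is worth at most $\nu_{i+1}+2\theta/b=\nu_i$. Because of the quit action, corridor $f$ is worth exactly
$$\nu_i+(\theta-\nu_i)\mathbf 1\{f=f_u\}.$$
This proves the claim. The root therefore has value $\gamma^h\theta$ for every $\omega$, and its wrong action has gap at least $\gamma^h\theta/2$.

**The data of one word.** Below, $\|\cdot\|_1$ denotes the $L^1$ norm of a signed measure. We use two facts about Gaussians with covariance $\sigma^2\,\mathrm{Id}$.

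1. Shifting the mean by $v$ changes the law by at most $\|v\|_2/\sigma$, by Pinsker's inequality.
2. Take $K$ orthogonal means $v_a$ with $\|v_a\|_2^2\le\frac12\sigma^2\ln K$. Their uniform mixture is within $\alpha$ of the centered law, because its $\chi^2$-divergence is $K^{-2}\sum_{a,a'}e^{\langle v_a,v_{a'}\rangle/\sigma^2}-1\le K^{-1/2}$.

For $|u|=i<n'$, the *data of $u$* are the table entries of its corridors, including their entry actions, and of its test actions. Subtract the known baseline $\gamma^{h-k}\nu_i$ from each corridor entry. Let $\Gamma_f$ be the law of these data given $f_u=f$, and let $\Gamma$ be the law of pure noise.

The test entries have a mean vector of norm at most $K^{3/2}\theta\le\alpha\sigma$, by (9). The corridor means for different $f$ have disjoint supports, and their squared norms are at most $3\bar h\theta^2/n=\frac12\sigma^2\ln K$. Given $f(0)$ and $f(z)$ for one $z\ne0$, a uniform $f$ is still uniform over $K$ polynomials. Facts 1 and 2 thus give

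$$\big\|\mathbb E[\Gamma_f\mid f(0),f(z)]-\Gamma\big\|_1\le2\alpha.\tag{10}$$

For $|u|=n'$, the data of $u$ are its $K$ entries at depth $h$. Entries for quit actions and the common path do not depend on $\omega$ and can be ignored.

**The data of a subtree.** Let $P_i^x$ be the law of the data of a length-$i$ word $u$ and all its extensions, given $x_u=x$. We prove by backward induction that

$$\|P_i^x-P_i^0\|_1\le10\alpha\qquad\text{for all }x.\tag{11}$$

For $i=n'$ this follows from Fact 1 and $\theta\le\alpha\sigma$. For the inductive step, write $P_{i+1}^{x'}=Q+E^{x'}$, where $Q=P_{i+1}^0$ and $\|E^{x'}\|_1\le10\alpha$. Conditional independence gives
$$P_i^x=\mathbb E\Big[\Gamma_f\otimes\bigotimes_{z=1}^b\big(Q+E^{f(z)}\big)\ \Big|\ f(0)=x\Big].$$
Expand the product and treat the terms by their number of factors $E$.

- **At least two factors.** These terms have total norm at most $(1+10\alpha)^b-1-10b\alpha\le(10b\alpha)^2\le\alpha$. Discard them.
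- **No factor.** Replace $\Gamma_f$ by $\Gamma$. By (10), this changes the term by at most $2\alpha$.
- **One factor $E^{f(z)}$.** Condition on $f(z)$ and replace $\Gamma_f$ by $\Gamma$. By (10), the total change over all $z$ is at most $b\cdot2\alpha\cdot10\alpha\le2\alpha$.

The resulting signed measure does not depend on $x$, because each $f(z)$ is uniform given $f(0)$. Every $P_i^x$ is within $5\alpha$ of it, which proves (11).

**Conclusion.** By Fact 1, the two root entries add at most $2\alpha$ to the distance. The laws of the entire table under $x_\varnothing=0$ and $x_\varnothing=1$ are thus within $12\alpha$. Every rule chooses the wrong root action with probability at least $\frac12-3\alpha\ge\frac13$. Lemma 4 with $\Delta=\gamma^h\theta/6$ gives
$$\mathcal R\ge\frac{cU}{\bar h^{3/2}}\sqrt{n\ln K}\ge\frac{cU}{\bar h^{3/2}}\sqrt{\frac{L\ln\bar h}{\ln L}}.$$
Since $\ln\bar h\ge\ln L$ in this case, the theorem follows. ∎
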